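# A Two-Point Proof that the *SL* Approach Has Unbounded Worst-Case Ratio for the Stochastic Capacitated Traveling Salesmen Location Problem with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** A circular service zone is chosen before the customers are known, and can be enlarged afterwards at a higher unit cost. Bertazzi and Maggioni adapted a heuristic of Simchi-Levi to this problem. Their main theorem says that the ratio between its cost and the optimal cost is unbounded. We give a short proof in which the customers occupy two opposite corners of the square region, so that the routing formulas cancel. The proof applies with two customers and unequal probabilities, and also with a growing number of equiprobable realizations. A perturbation extends the conclusion to distinct customers lying in non-degenerate ellipses.

**Keywords** Facility Location · Recourse · Worst-Case Analysis

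**Mathematics Subject Classification** 90C15 · 90B06 · 90C59

## 1 Introduction

Location-routing models choose the site of a facility by taking into account the tours that will start from it. They are surveyed in [1], and location under uncertainty is surveyed in [2].

In the *Traveling Salesman Location Problem* of Burness and White [3], the set of customers to be visited is random. Simchi-Levi [4] considered salesmen of limited capacity and gave a polynomial time heuristic with bounded relative error. Bertazzi and Maggioni [5, 6] then studied the *Stochastic Capacitated Traveling Salesmen Location Problem with Recourse* (SCTSLP-R), in which a circular service zone is selected together with the facility. They adapted the heuristic of [4] to this setting, under the name *SL*. Their main worst-case result [6, Theorem 3.3] is that no constant bounds the ratio between the cost of the *SL* and the optimal cost.

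The argument in [6] is the only earlier one that we know. It uses a remote customer and a randomly perturbed cluster, which shrinks as its number of customers grows. It then identifies the customer selected by the *SL*, estimates the radii of several enclosing circles, and computes the limit of a quotient of routing costs.

We keep the idea of [6], which is to make one remote realization unlikely and to compare the *SL* with a zone of radius zero. The general phenomenon is also known: Bertsimas and Goyal [7] showed that a static solution protecting against all scenarios can be arbitrarily more expensive than a two-stage stochastic optimum. The simplification comes from one observation. Apart from the unit prices, a zone of maximum radius costs the same in the first stage as it does when obtained by recourse from radius zero. With customers at just two opposite corners, these are the only costs that occur, whichever customer the *SL* selects. The analysis of the selection rule, the radius estimates and the asymptotics of the routing costs all become unnecessary. No result of [6] is used.

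Section 2 recalls the model. Section 3 contains the proof, its extension to non-degenerate instances, and a comparison with the original argument. Section 4 concludes.

## 2 Problem Description

We use the model of [6, Section 2]. The customers lie in a square $\mathscr{A}$ with side $L$ and diagonal $r_{max}=\sqrt2L$. There are $N$ salesmen of capacity $q$, and $K$ realizations with positive probabilities $p_1,\dots,p_K$. A realization consists of $N$ groups of $q$ customers, each group lying in an ellipse. Hence there are $R=KNq$ customers in all.

In the first stage, one chooses the *service zone*, a disc of radius $r\in[0,r_{max}]$ centred at the facility. If realization $k$ has a customer outside the zone, the zone is enlarged to a concentric disc of radius $r_k>r$ containing all the customers of that realization. Otherwise, no recourse is taken or paid for. With $t=r/r_{max}$, the routing costs of the two stages are

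$$D_1(r):=r\left(\frac{Rt}{q}+0.57\sqrt{\pi Rt}\right),\tag{1}$$

$$D_2(r,r_k):=(r+r_k)\frac{R(1-t)}{q}+0.57\sqrt{\pi(r_k^2-r^2)R(1-t)}.\tag{2}$$

Given unit prices $\beta>\alpha>0$, the objective to be minimized is

$$\alpha D_1(r)+\beta\sum_k p_kD_2(r,r_k),$$

where the sum runs over the realizations that need recourse. We denote its optimal value by $z^*$.

Let $c:=R/q+0.57\sqrt{\pi R}$. Substituting $t=0$ and $t=1$ in (1), and $t=0$ in (2), gives

$$D_1(0)=0,\qquad D_1(r_{max})=c\,r_{max},\qquad D_2(0,r_k)=c\,r_k.\tag{3}$$

## 3 The Worst Case of the Approach based on Simchi-Levi (1991)

The approach analyzed in [6] has the following form.

***SL***

1. Locate the facility at one of the $R$ customers, selected by the rule of [4].
2. Take as service zone the smallest disc with this centre that contains all $R$ customers.

The details of the rule in Step 1 are not needed, since the proofs below hold for every choice of customer. The *SL* never takes recourse, so its cost is $z^{SL}=\alpha D_1(r^{SL})$, where $r^{SL}$ is the radius found in Step 2. As usual, a positive number divided by zero is read as $+\infty$.

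The following theorem contains [6, Theorem 3.3].

**Theorem 3.1** *For any $L$, $N$, $q$, any $\beta>\alpha>0$, any $K\ge2$ and any positive probabilities $p_1,\dots,p_K$, the customers can be placed at two points of $\mathscr{A}$ so that*

$$\frac{z^{SL}}{z^*}\ \ge\ \frac{\alpha}{\beta p_1}.$$

*In particular, there is a sequence of instances along which $z^{SL}/z^*\to\infty$.*

*Proof* Let $P$ and $Q$ be opposite corners of $\mathscr{A}$. Put the customers of realization 1 at $P$, and all other customers at $Q$.

The zone of the *SL* is centred at one of these corners and reaches the other. By (3), $z^{SL}=\alpha c\,r_{max}$.

The zone with centre $Q$ and radius $0$ needs recourse only in realization 1, with $r_1=r_{max}$. By (3), $z^*\le\beta p_1c\,r_{max}$.

Dividing gives the bound. For the last assertion, fix $\alpha$ and $\beta$ and let $p_1\to0$. □

The limit $p_1\to0$ can be taken with $K=2$ and $N=q=1$, so two customers are enough. It can also be taken with equiprobable realizations and $K\to\infty$, in which case the bound is $\alpha K/\beta$.

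As in the proof in [6], the instance was specified by the positions of its customers, which determine the costs. We now check that the result does not depend on coincident customers, or on ellipses that collapse or leave the square.

**Theorem 3.2** *Fix the data of Theorem 3.1 and any $\lambda<\alpha/(\beta p_1)$. There is an instance with $z^{SL}/z^*>\lambda$ in which the customers are distinct and the ellipses are disjoint discs of positive radius contained in $\mathscr{A}$. This also holds if the zones must cover the whole ellipses.*

*Proof* Let $0<\eta<L/2$. Choose $KN$ disjoint discs in $\mathscr{A}$, those of realization 1 entirely within distance $\eta$ of $P$ and the others entirely within distance $\eta$ of $Q$. Put $q$ distinct customers in each disc.

Under either covering requirement, $r_{max}-2\eta\le r^{SL}\le r_{max}$. Moreover, the solution with centre $Q$, $r=0$, $r_1=r_{max}$ and $r_k=\eta$ for $k\ge2$ is feasible. Since $D_1$ is increasing and continuous, (3) gives

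$$\frac{z^{SL}}{z^*}\ \ge\ \frac{\alpha D_1(r_{max}-2\eta)}{\beta c\,(p_1r_{max}+\eta)}\ \longrightarrow\ \frac{\alpha}{\beta p_1}\qquad\text{as }\eta\to0.$$

Any sufficiently small $\eta$ therefore gives the required instance. □

We end with three remarks on the relation with [6].

1. *Parameters.* The instances used for [6, Theorem 3.3] have $L=N=\alpha=1$, $q=2$, $\beta=1+1/R$ and $p_k=2/R$. For the same parameters, with $R\ge4$ even, Theorem 3.1 gives instances with ratio at least $R^2/(2R+2)$. This is linear in $R$, whereas the lower bound displayed in [6] has order $\sqrt R$.

2. *Cost convention.* In [6], a zone that covers every customer is also evaluated by the reduced formula $D_1(r)=cr$. This agrees with (1) at $r_{max}$ and is at least as large on $[0,r_{max}]$. Both theorems therefore hold under that convention too.

3. *The comparison solution.* In the manuscript version of [6], the zone of radius zero is placed at the centre of the square, while the clustered realizations are charged a recourse radius of order $1/R$. Since recourse discs are concentric with the zone, that centre requires radii of at least $\sqrt2\,(1/2-1/R)$. The centre has to be moved to the cluster, which is the role of $Q$ above.

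## 4 Conclusions

The unbounded worst-case ratio of the *SL* for the SCTSLP-R follows from instances supported on two points. The *SL* always pays for a radius equal to the diagonal of the square, at unit price $\alpha$. A solution that waits pays for the same radius at unit price $\beta$, but only with probability $p_1$. The resulting bound $\alpha/(\beta p_1)$ holds whichever customer is selected as the facility. Hence no change to Step 1's choice of customer can give a constant guarantee while Step 2 covers every realization in advance.

## References

1. Nagy, G., Salhi, S.: Location-routing: issues, models and methods, European Journal of Operational Research, 177, 649–672 (2007)
2. Snyder, L.V.: Facility location under uncertainty: a review, IIE Transactions, 38 (2006)
3. Burness, R.C., White, J.A.: The traveling salesman location problem, Transportation Science, 10/4, 348–360 (1976)
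4. Simchi-Levi, D.: The capacitated traveling salesman location problem, Transportation Science, 25/1, 9–18 (1991)
5. Bertazzi, L., Maggioni, F.: The stochastic capacitated traveling salesmen location problem: a computational comparison for a United States instance, Procedia Social and Behavioral Sciences, 108, 47–56 (2014)
6. Bertazzi, L., Maggioni, F.: Solution approaches for the stochastic capacitated traveling salesmen location problem with recourse, Journal of Optimization Theory and Applications (2015). Numbering follows the manuscript at http://hdl.handle.net/10446/30897
7. Bertsimas, D., Goyal, V.: On the power of robust solutions in two-stage stochastic and adaptive optimization problems, Mathematics of Operations Research, 35/2, 284–305 (2010)
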